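# AN OPTIMAL CENTRAL LIMIT THEOREM FOR RANDOM NEURAL NETWORKS WITH MANY OUTPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article determines the law of the output of a ridge regression, or of an extreme learning machine, trained on $n$ concentrated vectors when the number $d$ of outputs and the number $k$ of classes grow with $n$. The output is the sum of an explicit linear function of the test vector and an independent Gaussian vector. Under mild conditions on means and covariances, the Wasserstein error after standardization is $O(\sqrt{d/n})$. This rate is optimal for every $d\le n$, and the condition $d=o(n)$ cannot be relaxed. As an application, we obtain the misclassification rate for up to $o(n/\log n)$ classes.

***Index Terms*—** Neural networks, random matrix theory, concentration of measure, Stein kernels, multi-class classification.

## 1. INTRODUCTION

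The performance of a classifier depends on the joint law of its output scores. For extreme learning machines (ELM) [2], whose only trained layer is a ridge regression, Louart and Couillet [1] proposed to compute this law by modelling the features as Lipschitz images of Gaussian vectors. Their main result [1, Th. 3] states that the output $S(x)\in\mathbb R^d$ is asymptotically Gaussian. It gives no rate, and it requires bounded targets and fixed $d$ and $k$.

The scalar case is now better understood. Mai and Liao [3] and Yaakoubi *et al.* [4] showed that the score retains a generally non-Gaussian projection of the test vector, so that only the remainder can be expected to be Gaussian. Louart [5, Th. 2.1] proved a central limit theorem for one projection of a regularized estimator, normalized by its exact moments, with Wasserstein rate $(\log n)^{13}/\sqrt n$ for data with bounded means. Closest to the present work, Zhang *et al.* [6] proved, without a final rate, that a scalar score is asymptotically Gaussian conditionally on the test vector. We adopt their conditional formulation and, like them, use Stein kernels. These works treat losses, and in [5, 6] data distributions, that we do not cover. In the multi-class case, the exact asymptotics of [7, 8] concern Gaussian mixtures with fixed $k$, while [9] decides whether the error tends to $0$ or $1$ for growing $k$ in a particular overparameterized Gaussian model.

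In this article we keep the concentrated data model of [1] and remove the restrictions on $d$, $k$ and the size of the targets. Every training vector may have its own law. Theorem 2 gives a non-asymptotic approximation of the whole output vector, with explicit centering and covariance and with no logarithmic loss. Theorem 3 shows that its dependence on $d$ and $n$ is optimal.

The main obstacle is that a Stein kernel of the output has $d^2$ entries, each fluctuating at scale $n^{-1/2}$. The usual Stein discrepancy bound [10] therefore gives $d/\sqrt n$ and stops at $d=o(\sqrt n)$. We pass this barrier by observing that a noisy copy of the output carries only about $d$ nats of information about the kernel. The inequality that turns information into a bound on conditional expectations is due to Russo and Zou [11] (see also [12]).

**Notation.** The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle A,B\rangle=\operatorname{tr}A^{\mathsf T}B$. For a random vector or matrix, $\|\cdot\|_q$ is the $L^q$ norm of its Euclidean or Frobenius norm. The quadratic Wasserstein distance is $\mathcal W_2$. We write $a\lesssim b$, or $a=O(b)$, when $a\le cb$ with $c$ depending only on the parameters $L,\gamma,z$ below and on moment orders. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the operator norm.

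## 2. SYSTEM SETTING

### 2.1. Concentration and Stein kernels

**Definition 1.** *A random vector $x\in\mathbb R^p$ is $L$-concentrated if $x=\varphi(g)$, where $g$ is a standard Gaussian vector of any dimension and $\varphi$ is $L$-Lipschitz.*

A concatenation of independent $L$-concentrated vectors is $L$-concentrated. The classical Gaussian inequalities [13, 14] give the following.

**Property 1.** *Let $x$ be $L$-concentrated. If $f$ is $\lambda$-Lipschitz, then $\mathbb Ee^{f(x)-\mathbb Ef(x)}\le e^{L^2\lambda^2/2}$. If $f$ is $C^1$ and $q\ge2$, the Poincaré inequality $\|f(x)-\mathbb Ef(x)\|_q\lesssim\|\nabla f(x)\|_q$ holds. Moreover $\|\operatorname{Cov}x\|\le L^2$ and, for $\xi=x-\mathbb Ex$ and deterministic $B$,*
$$\|B\xi\|_q+\|\xi^{\mathsf T}B\xi-\mathbb E\,\xi^{\mathsf T}B\xi\|_q\lesssim\|B\|_F .$$

The construction in the next lemma is standard [15, 16]. What we need in addition is that the kernel concentrates, although $\varphi$ has no second derivative.

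**Lemma 1.** *Let $x=\varphi(g)$ be $L$-concentrated, with covariance $C$, and let $\xi=x-\mathbb Ex$. There is a matrix $\tau=\tau(g)$ with $\|\tau\|\le L^2$ and $\mathbb E\tau=C$ such that*
$$\mathbb E[\xi f(x)]=\mathbb E[\tau\nabla f(x)],\qquad \|\langle B,\tau-C\rangle\|_4\lesssim\|B\|_F$$
*for all deterministic $B$ and all $C^1$ functions $f$ whose gradient has polynomial growth.*

*Proof.* Let $g'$ be an independent copy of $g$, let $g_s=sg+\sqrt{1-s^2}\,g'$, and let $\nabla\varphi$ be the Jacobian of $\varphi$. Put
$$A=\int_0^1\mathbb E[\nabla\varphi(g_s)\mid g]\,ds,\qquad \tau=A\,\nabla\varphi(g)^{\mathsf T}.$$
The Gaussian covariance identity $\mathbb E[\xi\psi(g)]=\mathbb E[A\nabla\psi(g)]$ gives all claims but the last. It also says that $\operatorname{div}^*(A^{\mathsf T}v)=v^{\mathsf T}\xi$ for fixed $v$, where $\operatorname{div}^*u=g^{\mathsf T}u-\operatorname{div}u$.

The Jacobian of $g\mapsto A^{\mathsf T}v$ is
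$$\int_0^1\frac{s}{\sqrt{1-s^2}}\,\mathbb E[\nabla\varphi(g_s)^{\mathsf T}v\,g'^{\mathsf T}\mid g]\,ds .$$
By Bessel's inequality its Frobenius norm is at most $L|v|$. The field $u=A^{\mathsf T}B\xi$ thus satisfies $|u|\le L|B\xi|$ and $\|\nabla u\|_F\le L|B\xi|+L^2\|B\|_F$. The product rule gives
$$\operatorname{div}^*u=\xi^{\mathsf T}B\xi-\langle B,\tau\rangle .$$
Meyer's inequality [17, Sec. 1.5] states that $\|\operatorname{div}^*u\|_4\le c(\|u\|_4+\|\nabla u\|_4)$ with $c$ absolute. Property 1 concludes. □

The following lemma is the step that gains a factor $\sqrt d$.

**Lemma 2.** *Let $F,r\in\mathbb R^d$ and $T_1,T_2\in\mathbb R^{d\times d}$ be square integrable. Assume that*
$$\mathbb E[Ff(F)]=\mathbb E[rf(F)]+\mathbb E[(I_d+T_1+T_2)\nabla f(F)]$$
*for all smooth compactly supported $f$, and that $\mathbb Ee^{\langle B,T_1\rangle}\le e^{\kappa^2\|B\|_F^2/2}$ for all $B$. Then*
$$\mathcal W_2\big(F,\mathcal N(0,I_d)\big)\le\|r\|_2+\sqrt2\,\|T_2\|_2+4\kappa\big(\sqrt d\,\|F\|_2\big)^{1/2}.$$

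*Proof.* Let $G',G''$ be independent standard Gaussian vectors, independent of everything else. For $t>0$ set
$$a=e^{-t},\quad s=\sqrt{(1-a^2)/2},\quad F'=aF+sG',\quad F_t=F'+sG''.$$
As in [10], we start from the Otto–Villani inequality [18]
$$\mathcal W_2(F,\mathcal N(0,I_d))\le\int_0^\infty\mathcal I_t^{1/2}\,dt,$$
where $\mathcal I_t$ is the Fisher information of $F_t$ relative to $\mathcal N(0,I_d)$. By duality, $\mathcal I_t^{1/2}$ is the supremum of $\mathbb E[F_t^{\mathsf T}f(F_t)-\operatorname{div}f(F_t)]$ over smooth compactly supported vector fields with $\|f(F_t)\|_2\le1$.

Let $\bar T=\mathbb E[T_1+T_2\mid F']$. By the hypothesis and Gaussian integration by parts, the quantity in the supremum equals
$$a\,\mathbb E[r^{\mathsf T}f(F_t)]+a^2\,\mathbb E\langle\bar T,\nabla f(F_t)\rangle=\mathbb E\Big[f(F_t)^{\mathsf T}\Big(ar+\frac{a^2}{s}\bar TG''\Big)\Big].$$
Hence $\mathcal I_t^{1/2}\le a\|r\|_2+a^2s^{-1}\|\bar T\|_2$.

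Let $\mathcal H(F')$ be the relative entropy of the conditional law of $T_1$ given $F'$ with respect to the law of $T_1$. The Donsker–Varadhan inequality gives
$$\langle B,\mathbb E[T_1\mid F']\rangle\le\mathcal H(F')+\kappa^2\|B\|_F^2/2$$
for all $B$, so $\|\mathbb E[T_1\mid F']\|_F^2\le2\kappa^2\mathcal H(F')$. The mean of $\mathcal H(F')$ is the mutual information $I(T_1;F')$. Data processing, the capacity of the Gaussian channel and $\log(1+v)\le\sqrt v$ yield
$$I(T_1;F')\le I(F;F')\le\frac d2\log\Big(1+\frac{\|F\|_2^2}{ds^2}\Big)\le\frac{\sqrt d\,\|F\|_2}{2s}.$$
Therefore $\|\bar T\|_2\le\|T_2\|_2+\kappa(\sqrt d\,\|F\|_2/s)^{1/2}$. Finally, $\int a\,dt=1$, $\int a^2s^{-1}dt=\sqrt2$ and $\int a^2s^{-3/2}dt=2^{7/4}\le4$. □

### 2.2. Setting

The training vectors $x_1,\dots,x_n\in\mathbb R^p$ and the test vector $x=x_0$ are $L$-concentrated, with $x_i=\varphi_i(g_i)$ for independent $g_i$. We assume $p\le\gamma n$. Write
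$$m_i=\mathbb Ex_i,\qquad\xi_i=x_i-m_i,\qquad C_i=\operatorname{Cov}x_i,$$
and let $X=[x_1,\dots,x_n]$ and $M=[m_1,\dots,m_n]$. The kernel of Lemma 1 for $x_i$ is $\tau_i$, and $\mathbb E_i$ denotes integration over $g_i$. The model covers ELM features $x_i=\sigma(\Omega s_i)$ with $s_i$ concentrated, $\sigma$ Lipschitz and $\Omega$ deterministic of bounded norm.

The targets form a deterministic matrix $Y\in\mathbb R^{n\times d}$ of rank $d$. For a regularization parameter $z>0$, the output is
$$S(x)=\frac1nY^{\mathsf T}X^{\mathsf T}Qx,\qquad Q=\Big(\frac1nXX^{\mathsf T}+zI_p\Big)^{-1}.$$

## 3. MAIN RESULTS

### 3.1. Resolvent analysis

We linearize the problem in dimension $N=p+n$. The canonical basis of $\mathbb R^N$ is $u_1,\dots,u_p,e_1,\dots,e_n$. Vectors of $\mathbb R^p$ and $p\times p$ matrices are padded with zeros. We write $v_i=e_i^{\mathsf T}v$ and $A_{ii}=e_i^{\mathsf T}Ae_i$, and denote by $A^{pp},A^{nn}$ the diagonal blocks of $A$. With $\eta=\sqrt z$, define
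$$\mathcal A(B)=\frac1{\sqrt n}\begin{pmatrix}0&B\\-B^{\mathsf T}&0\end{pmatrix},\qquad R=(\eta I+\mathcal A(X))^{-1},\qquad W=\mathcal A(X-M).$$
Since $\mathcal A(X)$ is antisymmetric, $\|R\|\le1/\eta$. The lower left block of $R$ is $X^{\mathsf T}Q/\sqrt n$. Property 1 on $1/4$-nets of the unit spheres gives
$$\mathbb P(\|W\|>t)\le2\cdot9^Ne^{-nt^2/(8L^2)},\tag{1}$$
so every moment of $\omega=1+\|W\|$ is $O(1)$.

The deterministic equivalents are expressed through the map
$$\mathcal S[A]=\frac1n\sum_{i=1}^n\Big(A_{ii}C_i+\operatorname{tr}(C_iA)\,e_ie_i^{\mathsf T}\Big).$$
It depends only on the symmetric part of $A$, preserves positivity, and satisfies $\|\mathcal S[A]\|\le L^2\max(1,\gamma)\|A\|$.

Let $W_i(v)=(ve_i^{\mathsf T}-e_iv^{\mathsf T})/\sqrt n$. Then $W_{i\alpha}=W_i(u_\alpha)$ is the derivative $\partial_{i\alpha}W$ of $W$ in the $\alpha$-th coordinate of $x_i$. The random counterpart of $\mathcal S$ is
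$$\begin{aligned}\hat{\mathcal S}[A]&=\sum_{i,\alpha}W_i(\tau_iu_\alpha)\,A\,W_{i\alpha}^{\mathsf T}\\&=\frac1n\sum_{i=1}^n\Big(A_{ii}\tau_i+\langle\tau_i,A\rangle e_ie_i^{\mathsf T}-\tau_iA^{\mathsf T}e_ie_i^{\mathsf T}-e_ie_i^{\mathsf T}A^{\mathsf T}\tau_i\Big).\end{aligned}\tag{2}$$

**Lemma 3.** *Let $K=RC_0R^{\mathsf T}$ and $A\in\{R,K\}$. Then $\hat{\mathcal S}[A]-\mathcal S[\mathbb EA]=\Xi_1+\Xi_2+\Xi_3$, where*
$$\mathbb E\|\Xi_1\|^4\lesssim n^{-2},\qquad\Xi_2=\frac1n\sum_i(\mathbb EA_{ii})(\tau_i-C_i),\qquad\Xi_3=\sum_it_ie_ie_i^{\mathsf T},$$
*and $\|t_i\|_4\lesssim n^{-1/2}$. Consequently, for deterministic $u$,*
$$\|u^{\mathsf T}(\hat{\mathcal S}[A]-\mathcal S[\mathbb EA])\|_4\lesssim|u|/\sqrt n.$$

*Proof.* By the resolvent identity, $X\mapsto A$ is $O(n^{-1/2})$-Lipschitz for the Frobenius norm. Hence $\|A_{ii}-\mathbb EA_{ii}\|_4\lesssim n^{-1/2}$ and $\|\langle C_i,A-\mathbb EA\rangle\|_4\lesssim1$.

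Let $\Xi_1$ consist of $\frac1n\sum_i(A_{ii}-\mathbb EA_{ii})\tau_i$ and the last two terms of (2). Those two terms have Frobenius norm $O(n^{-1/2})$, which gives the bound on $\Xi_1$.

We then have $nt_i=\langle\tau_i,A\rangle-\langle C_i,\mathbb EA\rangle$. Let $A^{(i)}$ be $A$ with $x_i$ replaced by $0$. The matrix $A-A^{(i)}$ has rank at most $4$ and bounded norm, so
$$nt_i=\langle\tau_i-C_i,A^{(i)}\rangle+\langle C_i,A-\mathbb EA\rangle+O(1).$$
Lemma 1, applied conditionally on $A^{(i)}$, bounds the first term by $O(\sqrt n)$ in $L^4$.

For the last claim, $u^{\mathsf T}\Xi_2$ is a sum of $n$ independent centered vectors of norm $O(|u|/n)$, and $\|u^{\mathsf T}\Xi_3\|_4^2\le\sum_i(e_i^{\mathsf T}u)^2\|t_i\|_4^2$. □

Fixed-point equations of the following type, and their analysis through positivity and contraction, are classical [19, 20, 21]. We prove a version that is uniform in the means and in the number of distinct laws.

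**Theorem 1.** *The equations*
$$\bar R=(\eta I+\Lambda+\mathcal A(M))^{-1},\qquad\Lambda=\mathcal S[\bar R],\qquad D=\mathcal S[\bar R(C_0+D)\bar R^{\mathsf T}]\tag{3}$$
*have a unique solution with $\Lambda,D\succeq0$, and $\|\Lambda\|+\|D\|\lesssim1$. With $J=\bar R^{-1}R=I+(\Lambda-W)R$,*
$$\|\mathbb EJ-I\|+\|\mathcal S[\mathbb ER]-\Lambda\|+\|\mathcal S[\mathbb EK]-D\|\lesssim n^{-1/2}.$$

*Proof.* **Existence and stability.** For $\Lambda'\succeq0$, set $B'=\eta I+\Lambda'$, $R'=(B'+\mathcal A(M))^{-1}$ and $\Phi(\Lambda')=\mathcal S[R']$. We have $\|R'\|\le1/\eta$, and the symmetric part of $R'$ is $R'B'R'^{\mathsf T}=R'^{\mathsf T}B'R'$. Thus $0\preceq\Phi(\Lambda')\preceq\lambda I$ with $\lambda=L^2\max(1,\gamma)/\eta$. Brouwer's theorem provides a fixed point $\Lambda$. With $B=\eta I+\Lambda$ and $\theta=\lambda/(\eta+\lambda)<1$, it satisfies $\Lambda\preceq\theta B$.

We claim that
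$$\|\Lambda'-\Lambda\|\lesssim\|\Lambda'-\Phi(\Lambda')\|\qquad\text{whenever }0\preceq\Lambda'\preceq\lambda I.\tag{4}$$
We may assume that the norm on the right is at most $\eta$, so that $\Phi(\Lambda')\preceq B'$. Let $s=\|B'^{-1/2}(\Lambda'-\Lambda)B^{-1/2}\|$. We can write $\mathcal S[A]=\sum_jH_jAH_j^{\mathsf T}$, where the $H_j$ are the matrices $C_i^{1/2}u_\alpha e_i^{\mathsf T}/\sqrt n$ and their transposes. Since $\Phi(\Lambda')-\Lambda=\mathcal S[R'(\Lambda-\Lambda')\bar R]$, the Cauchy–Schwarz inequality gives
$$|u^{\mathsf T}(\Phi(\Lambda')-\Lambda)v|\le s\,(u^{\mathsf T}\Phi(\Lambda')u)^{1/2}(v^{\mathsf T}\Lambda v)^{1/2}\le s\sqrt\theta\,|B'^{1/2}u|\,|B^{1/2}v|.$$
Hence $s\le\eta^{-1}\|\Lambda'-\Phi(\Lambda')\|+\sqrt\theta\,s$. This proves (4) and the uniqueness of $\Lambda$.

The map $\mathcal T[A]=\mathcal S[\bar RA\bar R^{\mathsf T}]$ preserves positivity, and $\mathcal T[B]=\Lambda\preceq\theta B$. For symmetric $A$ we have $\pm A\preceq\|A\|B/\eta$, so $\|\mathcal T^j[A]\|\lesssim\theta^j\|A\|$. Thus $\mathrm{Id}-\mathcal T$ has an inverse of norm $O(1)$ on symmetric matrices, and $D=\sum_{j\ge1}\mathcal T^j[C_0]$.

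**An integration by parts identity.** Fix $v\in\mathbb R^N$, and let $h=Rv$ and $\zeta=(J-I)v=(\Lambda-W)h$. Then
$$\partial_{i\alpha}h=RW_{i\alpha}^{\mathsf T}h,\qquad\partial_{i\alpha}\zeta=-JW_{i\alpha}h.$$
Applying Lemma 1 to each term of $W=\sum_iW_i(\xi_i)$ gives, for $C^1$ functions $f$ with bounded gradient,
$$\mathbb E[\zeta f(\zeta)]=\mathbb E\big[(\Lambda-\hat{\mathcal S}[R])h\,f(\zeta)\big]+\mathbb E\big[\hat{\mathcal S}[hh^{\mathsf T}]J^{\mathsf T}\nabla f(\zeta)\big].\tag{5}$$

**First moment.** With $f=1$, (5) reads $\mathbb EJ-I=\mathbb E[(\Lambda-\hat{\mathcal S}[R])R]$. Take $\Lambda'=\mathcal S[\mathbb ER]$, which lies between $0$ and $\lambda I$. By Lemma 3,
$$(\eta I+\Lambda'+\mathcal A(M))\,\mathbb ER=I+\mathbb E[(\Lambda'-\hat{\mathcal S}[R])R]=I+O(n^{-1/2}).$$
So $\mathbb ER=R'+O(n^{-1/2})$ and $\Lambda'=\Phi(\Lambda')+O(n^{-1/2})$. By (4), $\Lambda'=\Lambda+O(n^{-1/2})$. The bound on $\mathbb EJ-I$ follows.

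**Second moment.** Let $D'=\mathcal S[\mathbb EK]$. In (5), take $f$ linear and $v=\xi_0$, and average over $\xi_0$:
$$\mathbb E[(J-I)C_0(J-I)^{\mathsf T}]=\mathbb E[(\Lambda-\hat{\mathcal S}[R])RC_0(J-I)^{\mathsf T}]+\mathbb E[\hat{\mathcal S}[K]J^{\mathsf T}].$$
By Lemma 3, the first moment bounds and $\|J\|\lesssim\omega$, the right side is $D'+O(n^{-1/2})$. Hence $\mathbb E[JC_0J^{\mathsf T}]=C_0+D'+O(n^{-1/2})$. Since $K=\bar RJC_0J^{\mathsf T}\bar R^{\mathsf T}$, we get $D'=\mathcal T[C_0+D']+O(n^{-1/2})$. Inverting $\mathrm{Id}-\mathcal T$ concludes. □

### 3.2. Ridge regression with many outputs

Define
$$P=\frac1{\sqrt n}\bar R^{\mathsf T}\begin{pmatrix}0\\Y\end{pmatrix}\in\mathbb R^{N\times d},\qquad V=P^{\mathsf T}DP,$$
and let $\bar\beta$ be the upper $p\times d$ block of $P$. Then $S(x)=P^{\mathsf T}Jx$ and $\bar\beta^{\mathsf T}x=P^{\mathsf T}x$. Block inversion gives an expression of the same form as in [1]:
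$$\bar\beta=\frac1n\bar QM\Delta Y,\qquad\bar Q=\Big(zI_p+\eta\Lambda^{pp}+\frac1nM\Delta M^{\mathsf T}\Big)^{-1},$$
where $\Delta=\operatorname{diag}((1+\delta_i)^{-1})$ and $\delta_i=\frac1n\operatorname{tr}C_i\bar Q$.

The error involves two deterministic numbers,
$$\nu=\min\{u^{\mathsf T}Du:\ u\in\operatorname{range}P,\ |u|=1\},\qquad\rho=|\bar Rm_0|.$$
The first measures nondegeneracy and the second the effective size of the test mean. Both are controlled in Proposition 1 below. Our main result is the following.

**Theorem 2.** *In the setting of Section 2.2, assume $\nu>0$. Then, for every $d\le n$,*
$$\mathbb E\,\mathcal W_2^2\Big(\mathrm{Law}\big(V^{-\frac12}(S(x)-\bar\beta^{\mathsf T}x)\,\big|\,x\big),\ \mathcal N(0,I_d)\Big)\lesssim\varepsilon^2,\qquad\varepsilon^2=\frac1{\nu^2}\Big(\frac{d+\rho^2}n+\frac{d\rho^4}{n^2}\Big).\tag{6}$$
*In particular, the bound is $O(d/n)$ when $\nu\gtrsim1$ and $\rho^2\lesssim\min(d,\sqrt n)$.*

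*Proof.* Let $U=PV^{-1/2}$. Since $U^{\mathsf T}DU=I_d$, we have
$$\|U\|^2\le1/\nu,\qquad\|U\|_F^2\le d/\nu,\qquad\|DU\|\lesssim1,\qquad\nu\lesssim1.$$
Write $h=Rx=a+b$ with $a=Rm_0$ and $b=R\xi_0$. The identity $a=(I+R(\Lambda-W))\bar Rm_0$ shows that $|a|\lesssim\omega\rho$. Given the training data, $b$ is centered and $(L/\eta)$-concentrated, with covariance $K$.

The vector in (6) is
$$F=U^{\mathsf T}(J-I)x=U^{\mathsf T}(\Lambda-W)(a+b),$$
so $\mathbb E|F|^2\lesssim(d+\rho^2)/\nu$. By (5), conditionally on $x$ we have $\mathbb E[Ff(F)]=\mathbb E[rf(F)]+\mathbb E[T\nabla f(F)]$, where
$$r=U^{\mathsf T}(\Lambda-\hat{\mathcal S}[R])h,\qquad T=U^{\mathsf T}\hat{\mathcal S}[hh^{\mathsf T}]J^{\mathsf T}U.$$
Lemma 3 and Theorem 1, applied to each column of $U$, give
$$\|U^{\mathsf T}(\hat{\mathcal S}[R]-\Lambda)\|_4^2+\|U^{\mathsf T}(\hat{\mathcal S}[K]-D)\|_4^2\lesssim\frac d{\nu n}.\tag{7}$$

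**Step 1: the remainder $r$.** By (7), the contribution of $b$ to $\mathbb E|r|^2$ is $O(d/(\nu n))$. For $a$, we show that
$$\mathbb E|(\hat{\mathcal S}[R]-\Lambda)a|^2\lesssim\rho^2/n.\tag{8}$$
We use the decomposition of Lemma 3 with $A=R$. The terms $\mathcal S[\mathbb ER]-\Lambda$ and $\Xi_1$ are handled by their operator norms and Hölder's inequality.

The derivative of $a$ in the direction $B\in\mathbb R^{p\times n}$ is $-R\mathcal A(B)a$. Thus $|\nabla a_i|\lesssim|a|/\sqrt n$, and $\|a_i-\mathbb Ea_i\|_4\lesssim\rho/\sqrt n$ by Property 1. It follows that
$$\mathbb E|\Xi_3a|^2\le\sum_i\|t_i\|_4^2\|a_i\|_4^2\lesssim\frac1n\sum_i\Big((\mathbb Ea_i)^2+\frac{\rho^2}n\Big)\lesssim\frac{\rho^2}n.$$

For $\Xi_2$, note that $\sum_{i,\alpha}|W_{i\alpha}v|^2\lesssim|v|^2$ for every $v$, and that
$$\partial_{i\alpha}a=-RW_{i\alpha}a,\qquad\partial_{j\alpha'}\partial_{i\alpha}a=RW_{j\alpha'}RW_{i\alpha}a+RW_{i\alpha}RW_{j\alpha'}a.$$
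The squared norms of all these derivatives therefore sum to $O(|a|^2)$. With $\mathbb D_i=\mathrm{Id}-\mathbb E_i$, the Poincaré inequality, applied once and twice, yields
$$\sum_i\|\mathbb D_ia\|_2^2+\sum_{i\ne j}\|\mathbb D_i\mathbb D_ja\|_2^2\lesssim\rho^2.\tag{9}$$
Let $\pi_{ij}(v,w)=\mathbb E[v^{\mathsf T}(\tau_i-C_i)^{\mathsf T}(\tau_j-C_j)w]$, which is $O(\|v\|_2\|w\|_2)$. For $i\ne j$, it vanishes if neither $v$ nor $w$ depends on $g_i$, or if neither depends on $g_j$. Insert
$$a=\mathbb E_i\mathbb E_ja+\mathbb D_i\mathbb E_ja+\mathbb E_i\mathbb D_ja+\mathbb D_i\mathbb D_ja$$
in both arguments. The only surviving terms either contain the fourth summand or pair the second with the third. Hence
$$|\pi_{ij}(a,a)|\lesssim\|a\|_2\|\mathbb D_i\mathbb D_ja\|_2+\|\mathbb D_ia\|_2\|\mathbb D_ja\|_2.$$
By (9) and the Cauchy–Schwarz inequality, the sum over $i\ne j$ is $O(n\rho^2)$. So is $\sum_i\pi_{ii}(a,a)$. Thus $\mathbb E|\Xi_2a|^2\lesssim\rho^2/n$. This proves (8), and $\mathbb E|r|^2\lesssim\varepsilon^2$.

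**Step 2: averaging over the test vector.** By (2),
$$\hat{\mathcal S}[vw^{\mathsf T}]=\frac1n\sum_i(v_iI-e_iv^{\mathsf T})\,\tau_i\,(w_iI-we_i^{\mathsf T}).$$
For $u\in\mathbb R^N$, put $c_i=\tau_i^{\mathsf T}(v_iI-ve_i^{\mathsf T})u\in\mathbb R^p$. Then $\sum_i|c_i|^2\le4L^4|u|^2|v|^2$, and
$$\hat{\mathcal S}[vw^{\mathsf T}]^{\mathsf T}u=n^{-1/2}\mathcal A([c_1,\dots,c_n])\,w.$$
Consequently,
$$\text{the linear map }w\mapsto\hat{\mathcal S}[vw^{\mathsf T}]^{\mathsf T}u\text{ has Frobenius norm }O(|u||v|/n).\tag{10}$$
Together with Property 1 for $b$, this gives
$$\begin{aligned}\|U^{\mathsf T}\hat{\mathcal S}[aa^{\mathsf T}]\|_F^2&\lesssim\|U\|_F^2\,|a|^4/n^2,\\ \mathbb E_0\|\hat{\mathcal S}[ab^{\mathsf T}]\|_F^2+\mathbb E_0\|\hat{\mathcal S}[ba^{\mathsf T}]\|_F^2&\lesssim|a|^2/n,\\ \mathbb E_0\|U^{\mathsf T}\hat{\mathcal S}[bb^{\mathsf T}-K]\|_F^2&\lesssim\|U\|_F^2/n.\end{aligned}$$
The first line is immediate. For the second, sum the square of (10), with $v=a$, over an orthonormal basis of vectors $u$. The same argument applies to $\hat{\mathcal S}[ba^{\mathsf T}]^{\mathsf T}$, which is $\hat{\mathcal S}[ab^{\mathsf T}]$ with each $\tau_i$ transposed. In the third line, each entry is a centered quadratic form in $b$, so its variance is bounded by a multiple of the sum of its squared coefficients. These sums are bounded by adding the square of (10) over the columns $u$ of $U$ and over an orthonormal basis of vectors $v$.

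Now $J$ and $a$ depend only on $X$, with $\|J\|\lesssim\omega$ and $|a|\lesssim\omega\rho$. The three bounds, (1) and (7) therefore imply
$$\mathbb E\|U^{\mathsf T}(\hat{\mathcal S}[hh^{\mathsf T}]-D)J^{\mathsf T}U\|_F^2\lesssim\varepsilon^2.\tag{11}$$

**Step 3: the sub-Gaussian part.** We have
$$T-I_d=U^{\mathsf T}(\hat{\mathcal S}[hh^{\mathsf T}]-D)J^{\mathsf T}U+U^{\mathsf T}D(J-I)^{\mathsf T}U.$$
By (1), there is $c_*\lesssim1$ with $\mathbb P(\|W\|>c_*)\le2e^{-n}$. Let $\tilde X$ be the Frobenius projection of $X$ on the convex set $\{X':\|X'-M\|\le c_*\sqrt n\}$, and let $\tilde J=J(\tilde X)$. On this set $J$ is bounded, and
$$J(X')-J(X'')=-J(X')\,\mathcal A(X'-X'')\,R(X'').$$
Since the projection is $1$-Lipschitz, $X\mapsto\tilde J$ is $O(n^{-1/2})$-Lipschitz for the Frobenius norm. By Property 1,
$$T_1=U^{\mathsf T}D(\tilde J-\mathbb E\tilde J)^{\mathsf T}U$$
satisfies the exponential bound of Lemma 2 with $\kappa^2\lesssim1/(\nu n)$. It is independent of $x$.

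Moreover, $\mathbb E\|J-\tilde J\|^2\lesssim e^{-n/2}$, and $\|\mathbb EJ-I\|\lesssim n^{-1/2}$ by Theorem 1. With (11), this shows that $T_2=T-I_d-T_1$ satisfies $\mathbb E\|T_2\|_F^2\lesssim\varepsilon^2$.

We apply Lemma 2 conditionally on $x$, square, and average. The left side of (6) is at most a constant times
$$\mathbb E|r|^2+\mathbb E\|T_2\|_F^2+\kappa^2\sqrt d\,\|F\|_2\lesssim\varepsilon^2.\qquad\square$$

**Remark 1** (Degenerate covariances). The assumption $\nu>0$ can be removed at the cost of a slower rate. Let $U_0$ be an orthonormal basis of the range of $P$, and let $t\in(0,1]$. Add an independent $\mathcal N(0,tI_N)$ vector to $(J-I)x$ and take $U=U_0(U_0^{\mathsf T}DU_0+tI_d)^{-1/2}$. This adds $tU^{\mathsf T}U$ to $T$, and the proof applies with $t$ in place of $\nu$. Removing the noise and using $\|P\|^2\lesssim\|Y\|^2/n$ gives
$$\mathbb E\,\mathcal W_2^2\big(\mathrm{Law}(S(x)\mid x),\mathcal N(\bar\beta^{\mathsf T}x,V)\big)\lesssim\frac{\|Y\|^2}n\Big[td+\frac1{t^2}\Big(\frac{d+\rho^2}n+\frac{d\rho^4}{n^2}\Big)\Big].$$
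For fixed $d$, bounded targets and bounded $\rho$, the choice $t=n^{-1/3}$ makes this vanish.

The next proposition allows means of norm $\sqrt p$, as produced by ReLU features.

**Proposition 1.** *(i) Let $\bar m=\frac1n\sum_{i=1}^nm_i$. Then $\rho\lesssim1+|m_0-\bar m|$. If $n_\ell\ge1$ training vectors have mean $m_0$, then also $\rho^2\lesssim n/n_\ell$.*

*(ii) Suppose that $p\ge cn$, $\|M\|_F^2\le n^2/c$ and $C_i\succeq cI_p$ for $0\le i\le n$. Then $\nu\ge c'$ for every $Y$, where $c'>0$ depends only on $c,L,\gamma,z$.*

*Proof.* (i) For $w\in\mathbb R^n$,
$$\binom{Mw}0=\sqrt n\,(\bar R^{-1}-\eta I-\Lambda)\binom0w .$$
Hence $\rho\lesssim|m_0-Mw|+\sqrt n\,|w|$. Take for $w$ the uniform weights on all indices, or on the $n_\ell$ given indices.

(ii) Here constants may depend on $c$. By block inversion, $\bar R^{pp}$ and $\bar R^{nn}$ are positive definite, and their inverses have trace $O(n+\|M\|_F^2/n)=O(n)$. Jensen's inequality gives $\|\bar R^{pp}\|_F^2\gtrsim n$ and $\|\bar R^{nn}\|_F^2\gtrsim n$. The matrix $D$ is block diagonal and $D^{nn}$ is diagonal. From $D\succeq\mathcal T[C_0]$ we get $D_{ii}\ge c^2\|\bar R^{pp}\|_F^2/n\gtrsim1$. From $D\succeq\mathcal T[D]$ we then get
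$$D^{pp}\succeq\frac cn\,(\min_iD_{ii})\,\|\bar R^{nn}\|_F^2\,I_p.$$
Thus $D\succeq c'I_N$. □

We now show that Theorem 2 is sharp.

**Theorem 3.** *(i) If $x\sim\mathcal N(0,I_p)$ and $\nu>0$, the left side of (6) is at least $d/(2p+1)$, whatever the training laws and targets.*

*(ii) If all $x_i\sim\mathcal N(0,I_p)$ and $p/n\to\gamma_0\in(0,1)$, then $\bar\beta=0$, and the unconditional law satisfies*
$$\mathcal W_2\big(V^{-1/2}S(x),\mathcal N(0,I_d)\big)\to0\quad\Longleftrightarrow\quad d=o(n).$$

*Proof.* For $Z\ge0$, let $\phi(Z)=(\mathbb EZ)^2/\mathbb EZ^2\le1$. This quantity is multiplicative over independent factors. Let $\chi_m$ be the norm of a standard Gaussian vector of $\mathbb R^m$.

(i) Since $F$ is linear in $x$, we have $\mathbb E[|F|^2\mid x]^{1/2}=|x|\,t$, where $t$ depends only on $x/|x|$. The conditional Wasserstein distance is at least $\big||x|t-\sqrt d\big|$. As $|x|$ and $x/|x|$ are independent, the left side of (6) is at least
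$$\min_t\mathbb E(t\chi_p-\sqrt d)^2=d\,(1-\phi(\chi_p)).$$
We have $\operatorname{Cov}(\chi_p,\chi_p^2)=\mathbb E\chi_p$ and $\operatorname{Var}\chi_p^2=2p$. The Cauchy–Schwarz inequality gives $(\mathbb E\chi_p)^2\le2p\operatorname{Var}\chi_p$, that is, $\phi(\chi_p)\le2p/(2p+1)$.

(ii) Here $M=0$, so $\bar\beta=0$. Sufficiency follows from Theorem 2 and Proposition 1.

For necessity, note that $\Lambda$ and $D$ are scalar on each block, so $V$ is proportional to $Y^{\mathsf T}Y$. Given $x$, the law of $X^{\mathsf T}Qx$ is rotation invariant. Hence $|F|$ is distributed as a product $\chi_pZZ'$ of independent factors, where $Z'$ is the norm of $d$ coordinates of a uniform unit vector of $\mathbb R^n$. Since $\chi_d$ has the law of $\chi_nZ'$, and $\phi(\chi_m)=1-\frac1{2m}+O(m^{-2})$,
$$\operatorname{Var}|F|\ge\mathbb E|F|^2\Big(1-\frac{\phi(\chi_p)\phi(\chi_d)}{\phi(\chi_n)}\Big)=\frac{\mathbb E|F|^2}2\Big(\frac1p+\frac1d-\frac1n+O(d^{-2}+p^{-2})\Big).$$
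Suppose the distance tends to $0$ along a subsequence on which $d/n\to\alpha>0$. Then $\mathbb E|F|^2/d\to1$, and $\operatorname{Var}|F|$ has the same limit $1/2$ as $\operatorname{Var}\chi_d$. But the lower bound tends to $(1+\alpha/\gamma_0-\alpha)/2>1/2$, a contradiction. □

### 3.3. Consequences for ELM classification

Let $G\sim\mathcal N(0,I_d)$ be independent of $x$, and put
$$\bar S=\bar\beta^{\mathsf T}x+V^{1/2}G.$$
Theorem 2 gives $\mathcal W_2(V^{-1/2}S(x),V^{-1/2}\bar S)\lesssim\varepsilon$. If $\bar\beta^{\mathsf T}x$ is Gaussian, then with $\mathcal V=V+\bar\beta^{\mathsf T}C_0\bar\beta\succeq V$ we obtain
$$\mathcal W_2\big(\mathcal V^{-1/2}(S(x)-\bar\beta^{\mathsf T}m_0),\mathcal N(0,I_d)\big)\lesssim\varepsilon.$$
This is a Gaussian limit of the kind stated in [1, Th. 3], now with a rate and with growing $d$ and $k$.

In general, the term $\bar\beta^{\mathsf T}x$ must be kept, as [3, 4] observed. Take $p=n$ and two equal classes with means $\pm u_1$, identity covariances and targets $\pm1$, and let the first coordinate of $\xi_0$ be uniform on an interval. Then $\bar\beta=su_1$ with $s$ bounded above and away from $0$, and $V$ is bounded. Every limit law of $S(x)$ is a nondegenerate uniform law convolved with a Gaussian law, and so is not Gaussian. Thus [1, Th. 3] needs this correction even for $d=1$.

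Consider now $k\ge2$ nonempty classes, with $Y$ the matrix of class indicators, so that $d=k$. For a test vector of class $\ell$, the error rate of the trained network and its deterministic equivalent are
$$\mathcal E(X)=\mathbb P\Big(\max_{j\ne\ell}[S(x)]_j\ge[S(x)]_\ell\ \Big|\ X\Big),\qquad\bar{\mathcal E}=\mathbb P\Big(\max_{j\ne\ell}\bar S_j\ge\bar S_\ell\Big).$$

**Corollary 1.** *If $\nu>0$, then $\mathbb E|\mathcal E(X)-\bar{\mathcal E}|\lesssim(\varepsilon^2\log k)^{1/4}$. Under the assumptions of Proposition 1(ii), this tends to $0$ as soon as $k\log k=o(n)$ and $|m_0-\bar m|^4=O(n)$.*

*Proof.* The error event is $\{f(U^{\mathsf T}Jx)\ge0\}$, where $f(v)=\max_{j\ne\ell}w_j^{\mathsf T}v$ and $w_j$ is the normalized difference of rows $j$ and $\ell$ of $V^{1/2}$. Since $f$ is $1$-Lipschitz, for $t>0$ there are smooth $O(1/t)$-Lipschitz functions $\psi_\pm$ with
$$1_{f\ge t}\le\psi_-\le1_{f\ge0}\le\psi_+\le1_{f\ge-t}.$$
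The quantities $\Psi_\pm(X)=\mathbb E_0\psi_\pm(U^{\mathsf T}Jx)$ enclose $\mathcal E(X)$, and $\bar\Psi_\pm=\mathbb E\psi_\pm(U^{\mathsf T}x+G)$ enclose $\bar{\mathcal E}$. Theorem 2 gives $|\mathbb E\Psi_\pm-\bar\Psi_\pm|\lesssim\varepsilon/t$.

The derivative of $\Psi_\pm$ in the direction $B$ is
$$-\big\langle\mathcal A(B),\,J^{\mathsf T}U\,\mathbb E_0[\nabla\psi_\pm\,(a+b)^{\mathsf T}]\big\rangle.$$
Since $|\mathbb E_0[Zb]|^2\le\|K\|\,\mathbb E_0Z^2$ for every scalar $Z$, the expectation above has Frobenius norm $O((1+|a|)/t)$. The Poincaré inequality gives
$$\operatorname{Var}\Psi_\pm\lesssim\frac{1+\rho^2}{\nu nt^2}\lesssim\frac{\varepsilon^2}{t^2}.$$

Nazarov's inequality [22] states that, for $m$ jointly Gaussian variables of unit variance and arbitrary means, the maximum lies in $[-t,t]$ with probability at most $2t(\sqrt{2\log m}+2)$. Applied conditionally on $x$, it gives $\bar\Psi_+-\bar\Psi_-\lesssim t\sqrt{\log k}$. Therefore
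$$\mathbb E|\mathcal E(X)-\bar{\mathcal E}|\lesssim\varepsilon/t+t\sqrt{\log k},$$
and we optimize over $t$. In the stated regime, Proposition 1 gives $\varepsilon^2=O(k/n+n^{-1/2})$. □

The range of means in Corollary 1 contains the scale at which classification becomes possible. For isotropic noise the transition is explicit, and it is the same for all concentrated laws.

**Corollary 2.** *Let $C_i=I_p$ for $0\le i\le n$ and $p/n\to\gamma_0>0$. Suppose the $k$ classes have equal sizes and orthogonal means of norm $\mu$, with*
$$k\to\infty,\qquad k\log k=o(n),\qquad\frac{\mu^4}{k\log k}\to\Gamma\in(0,\infty).$$
*Let $\delta>0$ solve $z\delta+\delta/(1+\delta)=\gamma_0$, and put*
$$\Gamma_*=2\gamma_0\Big(1-\frac{\delta^2}{\gamma_0(1+\delta)^2}\Big)^{-1}.$$
*Then, in probability, $\mathcal E(X)\to0$ if $\Gamma>\Gamma_*$, and $\mathcal E(X)\to1$ if $\Gamma<\Gamma_*$.*

*Proof.* By Corollary 1 it suffices to study $\bar{\mathcal E}$. The matrices $\Lambda$ and $D$ are scalar on each block, and $\|\mathcal A(M)\|^2=\mu^2/k\to0$. Equations (3) give $\bar R=\operatorname{diag}(r_1I_p,r_2I_n)+o(1)$, where
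$$r_1=\frac{\eta\delta}{\gamma_0},\qquad r_2=\frac1{\eta(1+\delta)}$$
is the unique positive solution of $r_1=1/(\eta+r_2)$, $r_2=1/(\eta+\gamma_0r_1)$.

The two scalars of $D$ are nonnegative and bounded, and they satisfy
$$D_1=r_2^2D_2+o(1),\qquad D_2=\gamma_0r_1^2(1+D_1)+o(1).$$
Hence $\gamma_0r_1^2r_2^2<1$ and $D_2\to r_1^2\Gamma_*/2$. Since $Y^{\mathsf T}Y=(n/k)I_k$, it follows that $kV=\frac12r_1^2r_2^2\Gamma_*I_k+o(1)$.

Let $\bar M\in\mathbb R^{p\times k}$ collect the class means. Its columns are eigenvectors of $\bar Q$ with a common eigenvalue, so $\bar\beta=(s/k)\bar M$ with $s\to r_1r_2$. Therefore
$$\frac ks\,\bar S_j=\mu^21_{j=\ell}+[\bar M^{\mathsf T}\xi_0]_j+\sqrt k\,G'_j,\qquad G'=\big(\sqrt{\Gamma_*/2}\,I_k+o(1)\big)G.$$
By Property 1, $\max_j|[\bar M^{\mathsf T}\xi_0]_j|$ is at most of order $\mu\sqrt{\log k}=o(\sqrt{k\log k})$ in probability. Also, $G'_\ell$ is tight and $\max_{j\ne\ell}G'_j/\sqrt{\log k}\to\sqrt{\Gamma_*}$ in probability. After division by $\sqrt{k\log k}$, the correct score thus tends to $\sqrt\Gamma$ and the largest competing score tends to $\sqrt{\Gamma_*}$. □
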